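# Stability of Repeated Constrained Network Nash Equilibria with Unit Weights: Polynomial-Time Approximation and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the backlog that builds up when the constrained Nash network game of Towsley and Wynter is replayed in every period, with bounded i.i.d. arrivals and the common-multiplier equilibrium. For unit congestion weights on any graph with $n$ nodes, we prove that the transition from stability to linear growth is sharp. A randomized test that simulates $O(n^5/\varepsilon^2)$ periods concludes either that the network is stable or that an extra load $\varepsilon$ per node, relative to the range of the arrivals, makes it unstable. The tolerance cannot be removed: exact stability is undecidable on a fixed bipartite graph with independent arrivals. With weights in $\{1,4\}$, correlated arrivals and a prescribed initial backlog, even approximating the growth rate is PSPACE-hard.

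## 1 Introduction

We consider selfish load sharing over discrete time. In each period, nodes with more work than they can process compete for the spare capacity of their neighbors. They play a quadratic game whose strategy sets are coupled by the capacities of the receivers. The game goes back to Liu, Misra and Wynter [14], and Towsley and Wynter [20] propose a fast dual algorithm for it. Their motivation is dynamic routing, in which the game is solved afresh in each period for new sets of senders and receivers, but their analysis covers one period. In the dynamic system, work that is not placed remains in the queue and shapes the next game. The first question about such a system is whether the backlog stays bounded.

The one-period problem is now well understood. With unit weights it is a separable quadratic flow problem, to which the strongly polynomial algorithm of Végh [21] applies. Harks and Timmermans [10] handle player-specific affine costs without coupling constraints, and Cui, Li and Miao [7] handle separable quadratic programs over general combinatorial matrices. These results do not address repeated play.

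Szpankowski [19] and Borst, Jonckheere and Leskelä [4] characterize stability, up to the boundary, for monotone systems of coupled queues. Krishnasamy et al. [12] give conditions of a similar kind for hierarchical priority rules. The conditions involve stationary distributions of multidimensional subsystems, so they do not by themselves yield efficient algorithms. The saturation rule of Baccelli and Foss [2] identifies the threshold of a monotone separable network with a subadditive limit, without a rate of convergence.

Mandjes, Patch and Walton [16] design a Monte Carlo test for instability, with guarantees phrased in terms of a drift condition. Leahu, Mandjes and Oprescu [13] locate the thresholds of monotone networks by simulating over increasing horizons. To our knowledge, no earlier result bounds the horizon needed for coupled queues of the present kind by a polynomial in their number.

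Gamarnik [8] proves that stability is undecidable for constrained random walks. Gamarnik and Katz [9] do so for deterministic priority networks with finite and infinite buffers, and Baeumer and Kresin [3] for signed Hawkes processes. We borrow the use of counter machines from [8, 9]. The new obstacle is that our dynamics are monotone and nonexpansive. Less work at one node never causes more work at another, and no perturbation is amplified, so the network cannot branch on a zero test in the usual way.

In this paper, agents play the common-multiplier equilibrium of the current period. Arrival vectors are i.i.d., and each coordinate has range at most one. For unit weights and any graph, we show that the mean backlog at time $T$ is within $80n^{5/2}\sqrt T$ of its asymptotic linear trend (Theorem 1). This has three consequences (Theorems 2 and 3):

- A network that remains stable under an extra load $\varepsilon$ per node has mean backlog $O(n^5/\varepsilon)$.
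- An unstable network given that extra load accumulates work at rate at least $\varepsilon$.
- Stability can be tested to tolerance $\varepsilon$ in randomized time polynomial in the input size and $1/\varepsilon$.

Two hardness results mark the limits of the test. Exact stability is undecidable (Theorem 4). Approximating the growth rate from a given initial backlog is PSPACE-hard under the unequal weights of the general payoff in [20] (Theorem 5). Both use specially built graphs. We do not settle decidability when every sender can reach every receiver, although Theorems 1–3 cover that case.

Section 2 sets out the model. Section 3 compares the equilibria of different load vectors. Section 4 develops the stability test, and Sections 5 and 6 contain the hardness results.

## 2 Preliminaries

Let $G=(N,E)$ be a directed graph with $n$ nodes. Node $i$ has capacity $C_i\ge0$ per period and willingness to accept load $\beta_i\ge0$. For a vector $v$, we write $|v|$ for its $\ell_1$ norm and $[v]^+$ for its coordinatewise positive part.

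A load vector $q\in\mathbb R^n_+$ determines excess loads $\tilde A_i=[q_i-C_i]^+$ and spare capacities $\tilde C_i=[C_i-q_i]^+$. Node $i$ chooses flows $x_{ik}\ge0$ on its outgoing links to maximize

$$U_i(x)=\sum_k x_{ik}\Big(\beta_k-\sum_l a_{lk}x_{lk}\Big) \tag{1}$$

subject to

$$Y_i:=\sum_kx_{ik}\le\tilde A_i,\qquad X_k:=\sum_lx_{lk}\le\tilde C_k\quad(k\in N). \tag{2}$$

Until Section 6 all weights $a_{lk}$ equal one, which is the case solved in [20]. As there, we select the equilibrium in which all senders have the same multiplier $\lambda_k$ on the capacity of receiver $k$. This is a normalized equilibrium in the sense of Rosen [18]. With $\mu_i$ the multiplier on the load of sender $i$, it is characterized by (2) and

$$x_{ik}=[p_k-\mu_i]^+,\qquad p_k=\beta_k-X_k-\lambda_k, \tag{3}$$

$$\mu_i,\lambda_k\ge0,\qquad \mu_i(\tilde A_i-Y_i)=0,\qquad\lambda_k(\tilde C_k-X_k)=0. \tag{4}$$

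These are the optimality conditions for maximizing the strictly concave function $\sum_k(\beta_kX_k-X_k^2/2)-\sum_{i,k}x_{ik}^2/2$ over the feasible flows. The equilibrium flow therefore exists, is unique, and can be computed in polynomial time [21].

Transferred work is processed by its receiver in the same period. The work left at node $i$ is $\Phi_i(q)=\tilde A_i-Y_i$. Given arrival vectors $A(1),A(2),\dots$, the *backlog* is

$$Z(0)=0,\qquad Z(t)=\Phi\big(Z(t-1)+A(t)\big). \tag{5}$$

The network is *stable* if the distributions of $Z(t)$, $t\ge0$, are tight.

**Assumption 1** *The vectors $A(t)\in\mathbb R^n_+$ are i.i.d., and each coordinate lies in a fixed interval of length one.*

The coordinates of $A(t)$ may be dependent. Multiplying all arrivals, capacities and $\beta_k$ by a constant multiplies $Z$ by that constant, so any bounded i.i.d. arrivals satisfy Assumption 1 after a change of units.

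We use the bounded differences inequalities [5, Chapters 3 and 6]. Suppose $F$ is a function of $\ell$ independent variables and changes by at most $b$ when one of them is changed. Then

$$\operatorname{Var}F\le \frac{\ell b^2}{4},\qquad \mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2\ell b^2/8},\qquad \mathbb P(|F-\mathbb EF|>u)\le2e^{-2u^2/(\ell b^2)}. \tag{6}$$

The maximum of $M$ centered variables obeying the middle bound has mean at most $b\sqrt{(\ell\ln M)/2}$.

## 3 Optimal solutions under changing loads

The analysis of the test needs only three properties of the equilibrium.

**Lemma 1** *For all $q,q'\in\mathbb R^n_+$:*

1. *$|[\Phi(q)-\Phi(q')]^+|\le|[q-q']^+|$;*
2. *if $v\ge0$ is supported on $\{i:\Phi_i(q)>0\}$, then $\Phi(q+v)=\Phi(q)+v$;*
3. *$|q-\Phi(q)|\le\sum_iC_i$.*

**Proof.** Write $r=\Phi(q)$, and use primes for the solution at $q'$. Let

$$I=\{i:r_i>r_i'\text{ or }\mu_i<\mu_i'\},\qquad R=\{k:p_k<p_k'\}.$$

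Since $\mu_ir_i=\mu_i'r_i'=0$, every $i\in I$ has both $r_i\ge r_i'$ and $\mu_i\le\mu_i'$. Outside $I$ both inequalities are reversed. By (3), $x_{ik}\ge x_{ik}'$ when $i\in I$ and $k\notin R$, while $x_{ik}\le x_{ik}'$ when $i\notin I$ and $k\in R$. Hence

$$\sum_{i\in I}(Y_i'-Y_i)\le\sum_{i\in I,\,k\in R}(x_{ik}'-x_{ik})\le\sum_{k\in R}(X_k'-X_k).$$

For $k\in R$ we have $X_k+\lambda_k>X_k'+\lambda_k'$. So either $X_k>X_k'$, or $\lambda_k>0$ and $X_k=\tilde C_k$. In both cases $X_k'-X_k\le[\tilde C_k'-\tilde C_k]^+$. It follows that

$$|[r-r']^+|=\sum_{i\in I}(r_i-r_i')\le\sum_{i\in N}\Big([\tilde A_i-\tilde A_i']^++[\tilde C_i'-\tilde C_i]^+\Big)=|[q-q']^+|.$$

For claim 2, adding $v$ only relaxes load constraints that are already slack, so the same flows and multipliers satisfy (2)–(4). Claim 3 says that the work done in a period is at most the total capacity. ∎

Claim 1 is the one-sided contraction property familiar from Crandall and Tartar [6]. It implies that $\Phi$ is order preserving and nonexpansive in $\ell_1$.

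Let $\Psi_{s,t}(z)$ be the backlog at time $t$ when the backlog at time $s$ is $z$. The random map $\Psi_{s,t}$ inherits claim 1. Changing one arrival vector moves its value by at most $n$, so (6) applies with $b=n$. Put $m(t)=\mathbb EZ(t)$.

**Lemma 2** *The vector $m(t)$ is nondecreasing in $t$. The growth rate $g=\lim_t|m(t)|/t=\inf_{t\ge1}|m(t)|/t$ exists, and $|Z(t)|/t\to g$ almost surely. Neither this limit nor stability depends on the initial backlog.*

**Proof.** We have $Z(t+1)\ge\Psi_{1,t+1}(0)$, and the right side has the law of $Z(t)$. Also $|Z(s+t)|\le|Z(s)|+|\Psi_{s,s+t}(0)|$, so $|m(t)|$ is subadditive. Almost sure convergence follows from (6) and the Borel–Cantelli lemma. Finally, $|\Psi_{0,t}(z)-Z(t)|\le|z|$. ∎

In particular, a stable network has $g=0$.

## 4 An $O(n^5/\varepsilon^2)$-period algorithm for testing stability

We first bound the speed at which $|m(t)|/t$ approaches $g$. Deriving such a rate from concentration is an idea known from first-passage percolation; see Alexander [1]. Here the link between the two is claim 2 of Lemma 1. We begin with a dyadic chaining estimate.

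**Lemma 3** *For $T\ge1$, the variable $\Gamma=\max_{0\le t\le T}|Z(t)-m(t)|$ satisfies $\mathbb E\Gamma\le10n^{3/2}\sqrt T$.*

**Proof.** The deterministic maps $F_\ell(z)=\mathbb E\Psi_{0,\ell}(z)$ are nonexpansive. A *block* is an interval $(s,s+\ell]\subseteq(0,T]$ in which $\ell$ is a power of two dividing $s$. Its *error* is $\zeta=Z(s+\ell)-F_\ell(Z(s))$. For each sign vector $\sigma\in\{-1,1\}^n$, conditioning on $Z(s)$ shows that $\sigma\cdot\zeta$ is centered and obeys the middle bound of (6) with $b=n$.

Let $2^h\le T<2^{h+1}$. There are fewer than $2^{j+1}$ blocks of length $2^{h-j}$. Let $\zeta_j^*$ be the largest value of $|\zeta|$ among them. Maximizing over blocks and sign vectors gives

$$\mathbb E\zeta_j^*\le n\sqrt{\tfrac12T2^{-j}(n+j+1)\ln2}\le0.6\,n^{3/2}\sqrt T\sqrt{(j+2)2^{-j}}.$$

Since $\sum_{j\ge0}\sqrt{(j+2)2^{-j}}<7$, we obtain $\sum_j\mathbb E\zeta_j^*\le5n^{3/2}\sqrt T$.

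The binary expansion of $t\le T$ divides $(0,t]$ into blocks of decreasing lengths $\ell_1>\dots>\ell_k$. Put $y(t)=F_{\ell_k}\circ\dots\circ F_{\ell_1}(0)$. Nonexpansiveness gives $|Z(t)-y(t)|\le\sum_j\zeta_j^*$, and therefore $|m(t)-y(t)|\le\sum_j\mathbb E\zeta_j^*$. Adding the two bounds proves the lemma. ∎

**Theorem 1** *Let the weights be one and let Assumption 1 hold. For every graph, all $C$ and $\beta$, and every $T\ge1$,*

$$gT\le\mathbb E|Z(T)|\le gT+80\,n^{5/2}\sqrt T. \tag{7}$$

**Proof.** The lower bound is in Lemma 2. Set $\Delta=20n^{3/2}\sqrt T$, so that $\mathbb P(\Gamma\le\Delta)\ge1/2$. The sets $B(t)=\{i:m_i(t)>\Delta\}$ increase with $t$. Divide $\{1,\dots,T\}$ into maximal intervals on which $B(t)$ is constant. At most $n$ of these have $B(t)\neq\emptyset$. We claim that each such interval $(s,s+\ell]$, with set $B$, satisfies

$$\sum_{i\in B}\big(m_i(s+\ell)-m_i(s)\big)\le g\ell+3\Delta. \tag{8}$$

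Each $m_i$ is at most $\Delta$ until $i$ enters $B(t)$. Summing (8) over the intervals therefore gives $|m(T)|\le n\Delta+gT+3n\Delta$, which is (7).

To prove (8), write $y=m(s)$ and $\Psi=\Psi_{s,s+\ell}$, and define

$$\phi(z)=\sum_{i\in B}z_i+\sum_{i\notin B}\min(z_i,y_i),\qquad \psi=\inf_{z\ge0}\big[\phi(\Psi(z))-\phi(z)\big].$$

Note that $\phi(z)-\phi(z')\le|[z-z']^+|$. The variable $\psi$ is finite by claim 3 of Lemma 1. It is a function of $\ell$ arrival vectors and changes by at most $n$ when one of them is changed.

Keep $\phi$ fixed and run the process from time zero through $k$ consecutive intervals of length $\ell$. Then $|Z(k\ell)|\ge\phi(Z(k\ell))$ is at least a sum of $k$ copies of $\psi$. Taking expectations and letting $k\to\infty$ yields

$$\mathbb E\psi\le g\ell. \tag{9}$$

Next we bound $\psi$ from below on the event $\Gamma\le\Delta$. On this event $Z_i(t)>0$ for all $i\in B$ and $t\in(s,s+\ell]$. Write $w=Z(s)$ and $w'=Z(s+\ell)$. Claim 2 of Lemma 1 gives $\Psi(w+v)=w'+v$ for every $v\ge0$ supported on $B$. Given $z$, choose such a $v$ with $y+v\ge z$ on $B$. Then

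$$\begin{aligned}
\phi(w')+|v|-\phi(\Psi(z))&\le|[\Psi(w+v)-\Psi(z)]^+|\\
&\le|w-y|+|[y+v-z]^+|\\
&=|w-y|+|v|+\phi(y)-\phi(z).
\end{aligned}$$

Since $z$ is arbitrary,

$$\psi\ge\phi(w')-\phi(y)-|w-y|\ge\phi(m(s+\ell))-\phi(m(s))-2\Delta.$$

Because $m(s+\ell)\ge y$, the difference $\phi(m(s+\ell))-\phi(m(s))$ equals the left side of (8).

This lower bound on $\psi$ holds with probability at least $1/2$. By (6), (9) and Chebyshev's inequality, $\psi\le g\ell+n\sqrt\ell\le g\ell+\Delta$ with probability at least $3/4$. The two events intersect, which proves (8). ∎

For $0<\varepsilon\le1$, let $Z^\varepsilon$ be the backlog when every node receives an additional $\varepsilon$ in every period. Let $g(\varepsilon)$ be its growth rate. The new arrivals still satisfy Assumption 1.

**Theorem 2** *Let the weights be one and let Assumption 1 hold.*

1. *If $Z$ is not stable, then $g(\varepsilon)\ge\varepsilon$.*
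2. *If $g(\varepsilon)\le\varepsilon/2$, and in particular if $Z^\varepsilon$ is stable, then $\sup_t\mathbb E|Z(t)|=O(n^5/\varepsilon)$, with an absolute constant.*

**Proof.** Start the original network from any $z$ and the augmented one from $0$, using the same vectors $A(t)$. Put $d(t)=|[\Psi_{0,t}(z)-Z^\varepsilon(t)]^+|$. By Lemma 1,

$$d(t+1)\le|[\Psi_{0,t}(z)-Z^\varepsilon(t)-\varepsilon\mathbf 1]^+|\le[d(t)-\varepsilon]^+.$$

Hence $|\Psi_{0,T}(z)|\le[|z|-\varepsilon T]^++|Z^\varepsilon(T)|$. Apply this to consecutive intervals of length $T$. The variables $W_k=[|Z(kT)|-\varepsilon T]^+$ then satisfy

$$W_0=0,\qquad W_{k+1}\le[W_k+V_{k+1}-\varepsilon T]^+,$$

where the $V_k$ are independent copies of $|Z^\varepsilon(T)|$.

Suppose $\eta=\varepsilon-g(\varepsilon)>0$, and take $T=\lceil160^2n^5/\eta^2\rceil$. Theorem 1 gives $\mathbb EV_k-\varepsilon T\le-\eta T/2$, and (6) gives $\operatorname{Var}V_k\le n^2T/4$. By Kingman's inequality [11], a reflected random walk started at zero, with increments of mean $-a<0$ and variance $\sigma^2$, has mean at most $\sigma^2/(2a)$ at all times. Since $m(t)$ is nondecreasing, we conclude that

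$$\sup_t\mathbb E|Z(t)|\le\varepsilon T+\frac{n^2}{4\eta}.$$

Thus $\eta>0$ implies stability, which is claim 1. The case $\eta\ge\varepsilon/2$ is claim 2. ∎

The test is now a single simulation.

**Algorithm 1.** The input is the network, a tolerance $\varepsilon\in(0,1]$, an error probability $\delta\in(0,1/2]$, and a source of independent arrival vectors.

1. *Initialization.* Set $z=0$ and $T=\lceil640^2n^5\varepsilon^{-2}\ln(2/\delta)\rceil$.
2. *Loop.* Repeat $T$ times: draw $A$ and replace $z$ by $\Phi(z+A+\varepsilon\mathbf 1)$, rounded down to a fixed grid with $\ell_1$ error at most $\varepsilon/32$.
3. *Termination.* Return STABLE if $|z|\le\varepsilon T/4$. Otherwise return NO MARGIN.

**Theorem 3** *Let the weights be one and let Assumption 1 hold. Algorithm 1 solves $O(n^5\varepsilon^{-2}\log(1/\delta))$ one-period games. For rational data it runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, its answer is correct in the following sense:*

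- *STABLE: $Z$ is stable and $\sup_t\mathbb E|Z(t)|=O(n^5/\varepsilon)$;*
- *NO MARGIN: $Z^\varepsilon$ is unstable and $g(\varepsilon)\ge\varepsilon/16$.*

**Proof.** Rounding keeps all numbers of polynomial length. By nonexpansiveness it changes the final value of $|z|/T$ by at most $\varepsilon/32$. By (6), $|Z^\varepsilon(T)|/T$ is within $\varepsilon/32$ of its mean with probability at least $1-\delta$. By Theorem 1, that mean lies between $g(\varepsilon)$ and $g(\varepsilon)+\varepsilon/8$. Therefore

$$g(\varepsilon)-\varepsilon/16\le|z|/T\le g(\varepsilon)+3\varepsilon/16.$$

If $|z|/T\le\varepsilon/4$, then $g(\varepsilon)\le\varepsilon/2$ and Theorem 2 applies. Otherwise $g(\varepsilon)>\varepsilon/16$. ∎

Run without the extra load, the same simulation estimates $g$ to within $\varepsilon$. The powers of $\varepsilon$ are already needed for one node with capacity $1/2$ and Bernoulli arrivals. At arrival rate $1/2-2\varepsilon$ its mean backlog has order $1/\varepsilon$, and distinguishing this rate from $1/2$ takes order $\varepsilon^{-2}$ samples. We do not claim that the power of $n$ is optimal.

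## 5 Undecidability of exact stability

We show that the game can execute priority lists, and then build a list that checks randomly generated computations of a counter machine.

**Priority lists.** Consider queues $u$ holding work $q_u\ge0$, and servers $s$ whose capacities in the current period lie in $[0,K]$, where $K>0$. A *priority list* is a sequence of pairs $(u_e,s_e)$, $e=1,\dots,L$, processed in order. At step $e$, queue $u_e$ *draws* on server $s_e$: its remaining work and the remaining capacity of $s_e$ both decrease by their minimum $z_e$. After the step, at least one of the two is exhausted.

**Lemma 4** *For every priority list there is a unit-weight game on a bipartite graph whose equilibrium leaves the same work in each queue as the list does, for all loads and all server capacities in $[0,K]$. The graph depends only on the list. The game requires only constant additional arrivals, and its additional nodes never hold backlog.*

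**Proof.** Put $W_e=4K2^{L-e}$, $W=W_1$ and $M_e=W+K-W_e$, so that $K\le M_e\le W-K$. The senders have zero capacity. They are the queues, with loads $q_u+\sum_{e:u_e=u}M_e$, and one relay $h_e$ for each step, with load $K$. The receivers are the servers, with $\beta_s=W$, and one node $k_e$ for each step, with spare capacity $M_e+K$ and $\beta_{k_e}=5W$. A server node has $C_s=K$, and its own arrivals reduce this to the required spare capacity.

Each step has three links. We claim that the equilibrium flows are

$$x_{u_ek_e}=M_e+z_e,\qquad x_{h_ek_e}=K-z_e,\qquad x_{h_es_e}=z_e.$$

These flows are feasible, clear each $h_e$, fill each $k_e$, and leave the required work in the queues. It remains to find multipliers.

Let $w_e=W_e-X_{s_e}-3z_e$. Then $W_e\ge w_e\ge W_e-4K=\sum_{f>e}W_f$. Start with all $\mu_u=\lambda_s=0$ and take $e=L,\dots,1$. Choose one of $u_e,s_e$ that is exhausted just after step $e$, and raise its multiplier until $\mu_{u_e}+\lambda_{s_e}=w_e$. This is possible because the multipliers so far sum to at most $\sum_{f>e}W_f$. If $u_e$ or $s_e$ is chosen again for some $e'<e$, it was exhausted before step $e$, so $z_e=0$.

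At the end, $\mu_{u_e}+\lambda_{s_e}\ge w_e$, with equality if $z_e>0$. Only exhausted nodes have positive multipliers, and these are less than $2W$. Now set

$$p_{k_e}=\mu_{u_e}+M_e+z_e,\qquad \mu_{h_e}=p_{k_e}-K+z_e\ge0.$$

Then $\lambda_{k_e}=5W-(M_e+K)-p_{k_e}\ge0$, and (3) holds on both links into $k_e$. On the third link,

$$p_{s_e}-\mu_{h_e}=z_e+w_e-\mu_{u_e}-\lambda_{s_e},$$

whose positive part is $z_e$. Thus (3) and (4) hold. ∎

We use two devices built from *temporary* queues, which are empty at the end of every period.

*Dumping.* Suppose a temporary queue holds $w\le b$, where $b$ is a known constant. Give another queue $v$ an extra load $b$ in every period. Let the temporary queue, and then $v$, draw on a new server of capacity $b$. The net effect is to move $w$ into $v$. All dumps into $v$ are placed before its other draws.

*Copying a coin.* Let $\xi\in\{0,1\}$ be random. Let temporary queues with constant loads $b_1,b_2,\dots$ draw on one server of capacity $(1-\xi)\sum_jb_j$. They retain $b_1\xi,b_2\xi,\dots$. Each can be dumped into a queue, which thereby *receives* $b_j\xi$. Alternatively, it can draw on a server of capacity $b_j$, leaving capacity $b_j(1-\xi)$. All these uses of $\xi$ require just one node with random arrivals.

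**Programs.** Random instructions can occur several times in succession, so we need programs that tolerate repetition. A *program* is a finite directed graph without self-loops, whose vertices are *instructions* acting on counters $c_1,\dots,c_4$. Two instructions are called start and halt, and start has no predecessor.

Instruction $\tau$ replaces each counter $c$ by $[c+d_{\tau c}]^+$, where $d_{\tau c}\ge-1$ is an integer. It may *mark* a counter with $d_{\tau c}=-1$ as either positive or zero. An execution is *legal* if its marks are true beforehand. A *run* is a sequence of legal executions, from arbitrary nonnegative integer counter values, that begins with a single execution of start. Every later instruction is a successor or a repetition of the one before it.

Fix a two-counter machine for which halting from the counter values $(\omega,0)$ is an undecidable property of $\omega\in\mathbb N$ (Minsky [17]). Its commands either increment a counter, or branch on whether a counter is zero and decrement it if it is not.

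**Lemma 5** *From $\omega$ one can construct a program with the following properties. If some run ends in halt, the machine halts. If the machine halts, some run from zero counters ends in halt. The input $\omega$ affects only one increment $d_{\tau c}$.*

**Proof.** Start marks $c_1,c_2,c_4$ zero and adds one to $c_3$. It leaves the counters at $(0,0,k,0)$ for some $k\ge1$. We store $k$ times the counters of the machine in $c_1$ and $c_2$.

To *pour* $c$ into $c'$, use two consecutive instructions. The first marks $c$ positive, decrements it and increments $c'$. The second marks $c$ zero. A run can pass through this pair exactly when $c\ge1$, and it must execute the first instruction exactly $c$ times.

To add $dk$ to $c_j$, pour $c_3$ into $c_4$ with a first instruction that also adds $d$ to $c_j$, and then pour $c_4$ back. With $d=\omega$ this loads the input, and with $d=1$ it increments. For the nonzero branch on $c_j$, pour $c_j$ into $c_4$ and back, and then add $-k$ to $c_j$. For the zero branch, use one instruction that marks $c_j$ zero.

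Join these blocks according to the commands of the machine, omitting self-loops, and let halt do nothing. Every run follows the computation of the machine, and every finite part of that computation is followed by a run with $k=1$. ∎

**The checking system.** Let $n_\tau$ be the number of predecessors of $\tau$, except that $n_{\rm start}=1$. Put $D=1+\sum_\tau n_\tau\ge2$. The permanent queues are the four counters, a *register* $u_\tau$ for each instruction, and a *penalty* queue $J$. We use the same symbol for a queue and its content, and write $H=\sum_\tau u_\tau$.

Each period has independent coins $\xi_0$ and $\xi_\tau$, one for each instruction, each equal to one with probability $\pi\in(0,1)$. Instruction $\tau$ is *selected* if $\xi_\tau=1$. Starting from the empty state, every period executes the following list.

1. Each counter $c$ receives $I_c=\sum_\tau(d_{\tau c}+1)\xi_\tau$ and draws on a server $s_c$ of capacity 1.
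2. For each $c$, a temporary queue receives one unit for each selected instruction that marks $c$ zero. It draws on $s_c$ and is dumped into $J$. Another temporary queue receives $D\sum_\tau\xi_\tau$, draws on a private server of capacity $D$, and is dumped into $J$. Also, $J$ receives $\xi_{\rm start}$.
3. Each $u_\tau$ receives $n_\tau\xi_\tau$ and draws on a server $s_\tau$ of capacity $1-\xi_\tau$. When all have done so, each $u_\tau$ draws on $s_\rho$ for every predecessor $\rho$, and on $s_c$ for every $c$ that $\tau$ marks positive.
4. First $J$, and then $u_{\rm halt}$, draws on a server $\alpha$ of capacity $2(1-\xi_0)$. Each register then draws on a private server of capacity $3(1-\xi_0)$.

Informally, a unit of work in the registers tracks the current instruction. A false positive mark destroys the unit, and a false zero mark is recorded in $J$. Call a period a *success* if $\xi_0=0$ and $J=u_{\rm halt}=1$ after step 3.

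**Lemma 6** *The inequality $H\le J$ holds after steps 3 and 4 of every period. A success occurs with positive probability if and only if the machine halts.*

**Proof.** Steps 1–3 never decrease $J$. Their effect on $H$ falls into four cases.

- If no instruction is selected, $H$ does not increase.
- If two or more are selected, $J$ gains at least $D$ and $H$ gains less.
- If only start is selected, $J$ gains at least one and $H$ gains at most one.
- If only $\tau\ne{\rm start}$ is selected, $n_\tau$ units enter $u_\tau$. Either the registers use up the $n_\tau$ servers of the predecessors of $\tau$, or $u_\tau$ ends empty. In both cases $H$ does not increase.

When $\xi_0=0$, step 4 takes $J$ to $[J-2]^+$ and $H$ to at most $[H-3]^+$. Otherwise it does nothing. This proves the inequality.

Now consider steps 1–3 of a period that begins with $H\le1$. If nothing is selected, all registers are emptied. If only $\tau$ is selected, the counters change as $\tau$ prescribes. A marked counter $c$ receives nothing, so it leaves $s_c$ unused exactly when it was zero. Hence $J$ gains $\xi_{\rm start}$ plus the number of false zero marks. Each register $u_\rho$ with $\rho\neq\tau$ is emptied by its own server and leaves capacity $1-u_\rho$ there. If $\tau$ is start, $u_\tau$ gains one unit. Otherwise its new content is

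$$\Big[u_\tau+\sum_{\rho\to\tau}u_\rho-(\text{number of false positive marks})\Big]^+. \tag{10}$$

If the machine halts, select the instructions of the run in Lemma 5 one per period, with $\xi_0=0$ only in the last period. That period is a success.

Conversely, let period $t$ be a success. Let $s<t$ be the last earlier period with $\xi_0=0$, or $s=0$ if there is none. From the end of period $s$ to step 3 of period $t$, the queue $J$ does not decrease, so $H\le J\le1$ throughout. If $s>0$, then $H\le J\le3$ before step 4 of period $s$. In either case $H=0$ at the end of period $s$.

Since $D\ge2$, no period in $(s,t]$ selects two instructions. By (10), only start can make $H$ positive. So start is selected in $(s,t]$, and it is selected only once because $J\le1$. It accounts for all of $J$, so no zero mark is false. The unit it creates must survive until period $t$. By (10), every later period therefore selects a successor or a repetition of the previous instruction, with no false positive mark. The last instruction is halt, and Lemma 5 shows that the machine halts. ∎

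Although success is not a monotone event, conservation of work turns its frequency into a drift.

**Theorem 4** *There is a fixed bipartite graph on which stability of the unit-weight process (5) is undecidable. The input consists of rational capacities, values $\beta_k$ and arrival distributions. The arrivals are i.i.d. over time, independent across nodes, and take at most two values at each node. On the same class of inputs, it is undecidable whether $g=0$.*

**Proof.** The permanent queues of the checking system form a Markov chain on a countable set. By Lemma 6, $J+\sum_cc$ vanishes only at the empty state. Elsewhere it falls by at least one when all coins are zero, and it never rises by more than a computable constant. Choose a rational $\pi>0$ so small that its drift is at most $-1/2$ off the empty state. By Foster's criterion the chain is positive recurrent on the states reachable from the empty state. Let $\kappa$ be the stationary probability of success. By Lemma 6, $\kappa>0$ exactly when the machine halts.

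We compute the stationary means of unused capacity in terms of $\kappa$. For each queue, mean inflow equals mean outflow. Step 1 leaves $s_c$ unused exactly when $c=0$ and $I_c=0$, so

$$\mathbb P(c=0)=\frac{1-\mathbb EI_c}{\mathbb P(I_c=0)}.$$

The inflow to $J$ is a sum of terms, each depending on the current coins and on at most one of the events $\{c=0\}$. Its mean $\iota$ is therefore a computable rational number.

Since $u_{\rm halt}\le J$ after step 3, the unused capacity of $\alpha$ is

$$(1-\xi_0)[2-J-u_{\rm halt}]^+=(1-\xi_0)[2-J]^+-\mathbf 1\{\text{success}\}.$$

Step 4 serves $J$ only through $\alpha$. So the first term on the right has mean $\rho_1=2(1-\pi)-\iota$, which is positive, and the unused capacity of $\alpha$ has mean $\rho_1-\kappa$.

Add one idle server of capacity 2. The mean unused capacity of all servers together is mean total capacity minus mean total load, which is again a computable rational number. Hence the servers other than $\alpha$ have mean unused capacity $\rho_2+\kappa$, for a computable rational $\rho_2\ge1$.

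Finally, add a queue $o$ that draws, at the end of the list, on all servers other than $\alpha$. Its arrivals are independent of the coins and equal $0$ or $2\rho_2$ with equal probability. It does not affect the chain, which by Lemmas 1 and 4 we may start in stationarity. The content of $o$ is then a reflected walk with stationary ergodic increments of mean $-\kappa$.

By Loynes' construction [15], this content is tight exactly when the backward partial sums of the increments are almost surely bounded above. They are bounded if $\kappa>0$. If $\kappa=0$, sample the sums at the visits of the chain to the empty state. The result is a centered random walk, which is nondegenerate because the arrivals at $o$ are random. Such a walk is unbounded above. Thus the network is stable if and only if the machine halts.

For the second statement, let $o$ draw only on $\alpha$, and give it arrivals $0$ or $2\rho_1$. Its increments now have mean $\kappa$, so $g=\kappa$.

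Lemma 4 turns both systems into games, and by Lemma 5 their graphs do not depend on $\omega$. The only random arrivals are at $o$ and at the coin servers. The disjoint union of the two graphs, with no arrivals on the unused part, serves for both statements. ∎

In particular, no finite Boolean combination of polynomial inequalities with rational coefficients describes the stable parameter values on this graph. There is no conflict with Theorem 3, because the non-halting instances lie exactly on the stability threshold.

## 6 Unequal weights

With general weights in (1), one unit of work can displace more than one unit at another node. Claim 1 of Lemma 1 then fails, and the initial backlog matters.

**Theorem 5** *Allow weights in $\{1,4\}$, a given initial backlog in $\{0,1\}^n$, and i.i.d. arrival vectors drawn uniformly from a given list. It is PSPACE-hard to distinguish networks with $|Z(t)|\le2n$ for all $t$ from networks with $\liminf_t|Z(t)|/t\ge n^{-2}$ almost surely. This holds even if all capacities, arrivals and $\beta_k$ are bounded by an absolute constant and the common-multiplier equilibrium is unique in every period.*

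**Proof.** We build gates whose wires are queues. A gate empties its inputs and adds its value to its outputs.

The doubling gate has an input $u$ holding $w\in\{0,1\}$ and an output $v$ that gets an extra load 6. They share a receiver with $\beta=12$ and spare capacity 8, where $u$ has weight 4 and $v$ has weight 1. In equilibrium $x_u\le1$ and $x_v\le6$, so the capacity is slack. The best response of $v$ is $x_v=6-2x_u$. The marginal payoff of $u$ is then $12-8x_u-x_v=6-6x_u$, so $x_u=w$. Thus $v$ gains $2w$.

The other gates are priority lists of bounded length, realized by Lemma 4. Each output $v$ gets one extra unit of load and draws last on its own unit server $s_v$. It therefore gains whatever the inputs took from $s_v$. Let $s_0$ be a further unit server. The inputs draw as follows.

| Gate | Servers used by the inputs, in order |
|---|---|
| OR | $s_v,\ s_0$ |
| AND | $s_0,\ s_v$ |
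| Identity | $s_v$ |
| Discard | $s_0$ |
| Split $2w\mapsto(w,w)$ | $s_v,\ s_{v'}$ |

Doubling followed by splitting gives fan-out. Every gate does nothing when its inputs are zero.

Take a deterministic polynomial-space machine whose accepting state is absorbing. Using the standard encoding of each bit together with its complement, a monotone circuit of polynomial size computes the next configuration and a bit indicating acceptance. Arrange it in $L\ge2$ layers of the gates above, with each wire read by one gate. Feed the next configuration back to the first layer. Feed the acceptance bit into a queue $o$ that no gate reads. The initial backlog encodes the initial configuration.

The list contains one arrival vector for each layer. It supplies the loads and spare capacities of that layer's gates, fills all other receivers exactly to capacity, and gives the other senders nothing. The game then separates into the gates of that layer, each with a unique equilibrium.

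The configuration advances one layer with probability $1/L$ in each period and otherwise stays in place. If the machine accepts, $o$ grows at rate $L^{-2}\ge n^{-2}$. If it does not, $o$ stays empty and no queue holds more than two units. ∎

With unit weights, Lemma 2 and Theorem 1 solve this same problem in randomized polynomial time. That guarantee cannot extend to the general payoff (1) unless PSPACE = BPP.
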